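# On the Convergence of Policy Mirror Descent with Multi-Step Returns: A Matching Law for the Actor and the Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy mirror descent (PMD) is known to converge when exact evaluation is replaced by one temporal difference update per iteration. Practical actor–critic methods use multi-step returns, both in the advantage estimate and in the critic target, and they update different states at different rates. This paper determines which choices of returns preserve convergence in tabular discounted MDPs. Let the actor and the critic use arbitrary mixtures of $n$-step returns, with random lengths $M$ and $N$. We show that the expected iteration, with a small constant actor step, converges for all MDPs, strongly convex mirror maps and critic rates if and only if $\Pr(M=n)$ is proportional to $\Pr(N\ge n)$. For every other pair there is an MDP on which projected Q-ascent fails to converge from the zero initialization, with arbitrarily small steps. Generalized advantage estimation with a TD($\lambda$) critic of the same $\lambda$ satisfies the condition, and for it we prove a dimension-free $O(1/T)$ last iterate rate for every step size. For all pairs satisfying the condition, we also give an $\tilde O(\varepsilon^{-2})$ last iterate sample complexity under non-uniform sampling.

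## 1 Introduction

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$ and discount factor $\gamma<1$. The value $V^\pi$ of a policy $\pi$ is the fixed point of the Bellman operator $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$, and the aim is to approach the optimal value $V^*$. Given action values $Q^k$, policy mirror descent (PMD) [12, 25] sets

$$
\pi_{k+1}(\cdot|s)=\arg\max_{p\in\Delta(\mathcal A)}\big\{\eta_k\langle p,Q^k(s,\cdot)\rangle-D_h(p,\pi_k(\cdot|s))\big\},\tag{1}
$$

where $D_h$ is the Bregman divergence of a mirror map $h$. The choice $h=\frac12\|\cdot\|_2^2$ gives projected Q-ascent (PQA), and the negative entropy gives natural policy gradient (NPG).

Liu, Li and Wei [14] studied TD-PMD, in which $Q^k=r+\gamma PV^k$ and $V^{k+1}=\mathcal T^{\pi_{k+1}}V^k$. They proved that it converges as fast as exact PMD for every constant step size. They also observed that the same holds with a TD($n$) or TD($\lambda$) critic, all states being updated equally.

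### 1.1 Motivation and contributions

An actor–critic method contains two returns: one estimates advantages, and the other is the target of the critic. Common implementations of PPO use a $\lambda$-return for both [17, 18], while recent work on language models gives them different values of $\lambda$ [26]. These choices are usually discussed as a trade-off between bias and variance. Moreover, sampling makes the critic learn quickly at some states and slowly at others. This leads to the following question:

> *Which pairs of returns make PMD converge when the critic cannot be assumed to keep up with the actor?*

Let $M$ and $N$ be the random lengths of the returns used by the actor and the critic. We call $(M,N)$ **matched** if there is $q\ge0$ such that

$$
\Pr(M=n)=q\,\Pr(N\ge n)\qquad\text{for all finite } n\ge1.\tag{2}
$$

The answer is as follows.

> *Convergence is guaranteed exactly for the matched pairs. In the language of renewal theory, the actor must look ahead for the residual life of the critic's return.*

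**Convergence for matched pairs.** If (2) holds, the optimality gaps of the policies are summable for every small constant actor step. The step size threshold does not involve the critic rates, so the critic may be arbitrarily slower than the actor (Theorem 3.3).

**Arbitrary step sizes for $\lambda$-returns.** Generalized advantage estimation (GAE) with a TD($\lambda$) critic of the same $\lambda$ has a dimension-free $O(1/T)$ last iterate rate, for every mirror map and step size. From $V^0=0$ this also holds with on-policy critic weights (Theorem 3.4).

**Non-convergence for all other pairs.** If (2) fails, then PQA with constant steps fails on some MDP. So does every mirror map under the adaptive steps of [14] (Theorem 3.5).

**Sample complexity.** For matched pairs, NPG with one sampled state per iteration has an $\varepsilon$-optimal last iterate after $\tilde O(\varepsilon^{-2})$ iterations (Theorem 4.1).

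Table 1 applies the criterion to familiar choices.

*Table 1: Some pairs of returns.*

| Actor | Critic | Matched? |
|---|---|---|
| one-step | one-step | Yes |
| one-step | TD($n$), $n\ge2$, or TD($\lambda$), $\lambda>0$ | No |
| $n$-step, $n\ge2$ | TD($n$) | No |
| average of the $1,\dots,n$-step returns | TD($n$) | Yes |
| GAE($\lambda$) | TD($\lambda$) | Yes |
| GAE($\lambda$), $\lambda<1$ | TD($\lambda'$), $\lambda'\ne\lambda$ | No |
| Monte Carlo | any | Yes |

### 1.2 Related works

**PMD with a TD critic.** TD-PMD belongs to the modified policy iteration schemes of [9]. After [14], the one-step case was analyzed under Markov data in [13] and with regularization and non-uniform weights in [4]. See also [10] for single-loop actor–critic. Classical analyses with TD($\lambda$) critics let the critic run faster than the actor [11], and [19] gives finite-time bounds for parameterized PPO with a learned critic. To our knowledge, condition (2) has not appeared before.

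**Optimistic policy iteration.** Asynchronous policy iteration can oscillate under adversarial or adaptive schedules [24], [2, Example 5.12]. Tsitsiklis [22] proved convergence under uniform updates and left fixed non-uniform sampling open. Chen [5] recently gave a three-state counterexample for Monte Carlo evaluation, which corresponds to $(M,N)=(1,\infty)$ with a greedy actor. Positive and negative results for Monte Carlo action values appear in [15, 16]. Theorem 3.5 treats every unmatched pair, however small the mismatch.

**Multi-step improvement.** Efroni et al. [7] showed that tree-search improvement combined with partial evaluation need not be a contraction. Earlier, they related geometric lookahead to a surrogate MDP with a smaller discount factor [6], and the link to GAE is noted in [21]. The proof of Theorem 3.4 combines this viewpoint with the monotonicity argument of [14] and the decaying shift that [4] introduced for one-step critics. The proof of Theorem 4.1 uses the error averaging property of KL-regularized updates [1, 23].

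### 1.3 Outline of this paper

Section 2 defines the algorithm. Section 3 gives the results for expected updates, and Section 4 treats sampled updates. Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Preliminary

**Notation.** Put $H=1/(1-\gamma)$ and fix an optimal policy $\pi^*$. Inequalities and products of vectors are entrywise, and a scalar added to a vector is added to each entry. The mirror map is of Legendre type and finite on $\Delta(\mathcal A)$, and $\pi_0(\cdot|s)\in\operatorname{rint}\operatorname{dom}h$. Write $D_k(s)=D_h(\pi^*(\cdot|s),\pi_k(\cdot|s))$. We call $h$ *strongly convex* if $D_h(p,p')\ge\frac12\|p-p'\|_2^2$ on the simplex. This holds for PQA and NPG.

For a random variable $N$ with values in $\{0,1,\dots,\infty\}$, let

$$
\mathcal T_N^\pi V=\mathbb E\big[(\mathcal T^\pi)^NV\big],\qquad (\mathcal T^\pi)^\infty V:=V^\pi .
$$

These operators are the expected compound returns of [20, Chapter 12].

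**Formal description of TD-PMD$(M,N)$.** Let $M$ and $N$ have arbitrary laws on $\{1,2,\dots,\infty\}$.

> **Algorithm 1: TD-PMD$(M,N)$**
>
> **Input:** $V^0$, $\pi_0$, actor steps $\eta_k>0$, critic weights $\alpha_k(s)\in(0,1]$, and $\iota\in\{0,1\}$.
>
> For $k=0,1,\dots$:
>
> *(Policy improvement)* Set $X^k=\mathcal T^{\pi_k}_{M-1}V^k$ and $Q^k=r+\gamma PX^k$, and obtain $\pi_{k+1}$ from (1).
>
> *(TD evaluation)* Set $V^{k+1}=V^k+\alpha_k\big(\mathcal T_N^{\pi_{k+\iota}}V^k-V^k\big)$.

Thus $Q^k(s,a)$ is the expected $M$-step return from $(s,a)$. If $\Pr(M>n)=\lambda^n$, then $Q^k(s,a)-V^k(s)$ is the conditional mean of GAE($\lambda$). The weight $\alpha_k(s)$ represents a learning rate multiplied by the frequency with which $s$ is updated.

With $\iota=0$, both updates use rollouts of the same policy. With $\iota=1$, $M=N=1$ and $\alpha_k\equiv1$, Algorithm 1 is the TD-PMD of [14]. Throughout, $\underline\alpha=\inf_{k,s}\alpha_k(s)$.

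**Matched pairs.** In (2), $q=\Pr(M=1)\le1$. If $\mathbb EN<\infty$, define the *residual life* $N^*$ by

$$
\Pr(N^*=n)=\Pr(N\ge n)/\mathbb EN .
$$

The matched laws of $M$ are then the mixtures of $N^*$ and $\infty$. So every such critic has exactly one matched actor with almost surely finite lookahead. If $\mathbb EN=\infty$, only $M=\infty$ is matched. If $M$ and $N$ have the same law, (2) says that this law has constant hazard rate, which means that it is a $\lambda$-return.

## 3 Convergence of Exact TD-PMD$(M,N)$

**Theorem 3.1 (Matching law).** *For Algorithm 1 with $\iota=0$, the following are equivalent.*

1. *The pair $(M,N)$ is matched.*
2. *$V^{\pi_k}\to V^*$ for every MDP, strongly convex mirror map, constant step $\eta\le(1-\gamma)^2/|\mathcal A|$, choice of constant weights $\alpha(s)$, and initialization.*
3. *For every MDP there is some $\eta>0$ such that PQA with step $\eta$, started from $V^0=0$ and the uniform policy, satisfies $V^{\pi_k}\to V^*$ for all constant weights.*

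The implication from 2 to 3 is immediate. The other two implications follow from Theorems 3.3 and 3.5 below.

### 3.1 Convergence for matched pairs

Condition (2) enters through one identity.

**Lemma 3.2.** *If $(M,N)$ is matched, then for every $\pi$ and $V$, the vector $X=\mathcal T^\pi_{M-1}V$ satisfies*

$$
\mathcal T^\pi X-X=q\,(\mathcal T_N^\pi V-V).
$$

*Proof.* The vectors $\delta_n=(\mathcal T^\pi)^nV-(\mathcal T^\pi)^{n-1}V$ decay geometrically. Since $\mathcal T^\pi$ is affine, the left side equals $\sum_n\Pr(M=n)\delta_n$. Also $\mathcal T^\pi_NV-V=\sum_n\Pr(N\ge n)\delta_n$. ∎

So the Bellman residual of the vector used by the actor is proportional to the increment of the critic. With constant weights, its partial sums over time are bounded, however the policy moves.

**Theorem 3.3.** *Let $(M,N)$ be matched, $\iota=0$, and $h$ strongly convex. Let the weights be constant and $\eta_k=\eta\le(1-\gamma)^2/|\mathcal A|$. Then $\sum_k\|V^*-V^{\pi_k}\|_\infty<\infty$ for every initialization. If $0\le V^0\le V^*$, then*

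$$
\sum_{k=0}^\infty\|V^*-V^{\pi_k}\|_\infty\le\frac{3|\mathcal S|}{(1-\gamma)^2}\left(\frac{1+q/\underline\alpha}{1-\gamma}+\frac{\|D_0\|_\infty}{\eta}\right).
$$

The proof, in Appendix B.1, uses no monotonicity of the iterates.

### 3.2 Arbitrary step sizes for $\lambda$-returns

For geometric lengths, the restrictions on $\eta$ and $h$ can be removed. Put $\gamma_\lambda=(1-\lambda)\gamma/(1-\lambda\gamma)$.

**Theorem 3.4.** *Let $\Pr(M>n)=\Pr(N>n)=\lambda^n$ with $\lambda\in[0,1]$. Let $\iota\in\{0,1\}$, and let $\eta_k=\eta>0$ be arbitrary. Assume one of the following:*

- *(i) the weights are constant in time;*
- *(ii) $\mathcal T^{\pi_0}_NV^0\ge V^0$, and the weights vary arbitrarily with $\underline\alpha>0$.*

*Then*

$$
\|V^*-V^{\pi_T}\|_\infty\le\frac{C_\lambda\big(\|V^*-V^0\|_\infty+2\kappa_0\big)+\|D_0\|_\infty/\eta}{(1-\gamma)(T+1)},
$$

*where*

$$
C_\lambda=1+(1-\lambda)\Big(\frac1{\underline\alpha}-\iota\Big),\qquad
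\kappa_0=\frac{\|\alpha_0\,[V^0-\mathcal T_N^{\pi_0}V^0]_+\|_\infty}{\underline\alpha(1-\gamma_\lambda)} .
$$

The proof is in Appendix B.2.

**Remark 3.1.** The choice $V^0=0$ satisfies the inequality in (ii) and gives $\kappa_0=0$. The theorem then recovers the bound of [14] for $\lambda=0$ and $\iota=\underline\alpha=1$, and the bound of [25] for $\lambda=1$. If $1-\lambda\le\underline\alpha$, then $C_\lambda\le2$, so a long trace compensates for a slow critic.

Case (ii) includes the *on-policy weights* $\alpha_k(s)=\bar\alpha\,d_\mu^{\pi_k}(s)$. Here $d^\pi_\mu$ is the discounted visitation measure from an initial distribution $\mu$ of full support.

### 3.3 Non-convergence for unmatched pairs

Fix a base critic rate $\alpha\in(0,1]$ and an MDP with two actions. Call the actor *responsive* if for every $\theta>0$ there is $K(\theta)$ with the following property. Whenever one action at a state leads the other in $Q^k$ by at least $\theta$ for $K(\theta)/\alpha$ or more consecutive iterations, it then has probability at least $1-\theta$.

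PQA with any constant step is responsive, with $K(\theta)=2\alpha/(\eta\theta)$. Every mirror map is responsive under the adaptive steps of [14], since those steps ensure, for a constant $c$,

$$
\max_aQ^k(s,a)-\langle\pi_{k+1}(\cdot|s),Q^k(s,\cdot)\rangle\le c\gamma^{2k+1}.
$$

**Theorem 3.5.** *Suppose $(M,N)$ is not matched. There are an MDP with two actions, a set of "slow" states, and numbers $d(s)>0$ with the following property. Run Algorithm 1 with $\iota\in\{0,1\}$ and a responsive actor, from $V^0=0$ and any $\pi_0$. Use the constant weights $\alpha\sigma d(s)$ at slow states and $\alpha$ elsewhere. Then, for all sufficiently small $\sigma>0$,*

$$
\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty>0 .
$$

*The threshold for $\sigma$ depends on $\alpha$ and the actor only through $K(\cdot)$.*

For PQA, the failure therefore persists when $\alpha$ and $\eta$ tend to zero at any fixed ratio.

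**Corollary 3.6.** *Suppose $(M,N)$ is not matched and $\mathbb EN<\infty$. For every $\eta>0$ and $\bar\alpha\in(0,1]$, there are an MDP and a full-support $\mu$ for which PQA with on-policy weights, started from $V^0=0$, does not satisfy $V^{\pi_k}\to V^*$.*

The proofs are in Appendix C. The idea for $\mathbb EN<\infty$ is the following. At a state that is rarely left, the critic looks past the exit for the residual life $N^*$, whereas the actor looks past it for $M$ steps. If the pair is unmatched, the two disagree whenever the values beyond the exit are changing. A chain of such states amplifies an arbitrarily small disagreement into a large loss. This loss drives a slow oscillation of the critic, which renews the disagreement.

## 4 Sample complexity under non-uniform sampling

Start from $V^0=0$ and the uniform policy. At iteration $k$, draw $s_k$ independently from a distribution $\mu$ with $\mu_{\min}=\min_s\mu(s)>0$. Obtain estimates $\widehat Q^k(a)$ of $Q^k(s_k,a)$ for each $a$, and $\widehat G^k$ of $\mathcal T_N^{\pi_k}V^k(s_k)$. We require them to lie in $[0,H]$ and to be unbiased given the past and $s_k$. For finite $M$ and $N$, one rollout per estimate suffices.

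Only the state $s_k$ is updated:

$$
\pi_{k+1}(a|s_k)\propto\pi_k(a|s_k)e^{\eta\widehat Q^k(a)},\qquad V^{k+1}(s_k)=(1-\alpha)V^k(s_k)+\alpha\widehat G^k .
$$

**Theorem 4.1.** *Let $(M,N)$ be matched, $\eta>0$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. Put $n=T\mu_{\min}$ and $L=\log\big(2|\mathcal S|(|\mathcal A|+3)/\delta\big)$. If $n\ge9L$, then with probability at least $1-\delta$,*

$$
\|V^*-V^{\pi_T}\|_\infty\le12H^2\sqrt{\frac Ln}+\frac{2qH^2}{\alpha n}+\frac{\eta H^3}{4}+\frac{H\log|\mathcal A|}{\eta n}.
$$

The proof is in Appendix D. Take $\eta=1/(H\sqrt n)$ and any $\alpha\in[n^{-1/2},1]$. The last iterate is then $\varepsilon$-optimal for $T=\tilde O\big(\mu_{\min}^{-1}(1-\gamma)^{-4}\varepsilon^{-2}\big)$.

## 5 Conclusion and future work

We have classified the pairs of multi-step returns for which PMD converges without timescale separation: they are the pairs satisfying (2). This gives a rule for choosing the advantage estimator from the critic target.

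The classification concerns the worst case. Our counterexamples use expected updates, discount factors close to one and very uneven weights. They do not cover NPG with a constant actor step, which is not responsive, and whether it tolerates some unmatched pairs is open. It is also open whether matched pairs other than $\lambda$-returns and exact PMD allow arbitrary actor steps.

## A Useful lemmas

The following facts are standard.

**Lemma A.1.** *For all $\pi$ and $V$,*

$$
V^\pi-V=(I-\gamma P^\pi)^{-1}(\mathcal T^\pi V-V),\qquad \mathcal T^\pi_NV=V^\pi+P_N^\pi(V-V^\pi),
$$

*where $P^\pi_N=\mathbb E[(\gamma P^\pi)^N]$. The matrices $(I-\gamma P^\pi)^{-1}$ and $P_N^\pi$ are nonnegative, with row sums $H$ and $\mathbb E\gamma^N$ respectively.*

**Lemma A.2 (Three-point inequality [3, 25]).** *At each state, the update (1) satisfies, for every $p\in\Delta(\mathcal A)$,*

$$
\eta_k\langle p-\pi_{k+1},Q^k\rangle\le D_h(p,\pi_k)-D_h(p,\pi_{k+1})-D_h(\pi_{k+1},\pi_k).
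$$

**Lemma A.3 (Freedman [8]).** *Consider martingale differences bounded in absolute value by $b$, whose conditional variances sum to at most $v$. With probability at least $1-2e^{-L}$, their sum has absolute value at most $\sqrt{2vL}+2bL/3$.*

## B Proofs for results in Sections 3.1 and 3.2

### B.1 Proof of Theorem 3.3

Let $b_0\ge0$ be minimal with $-b_0\le V^0\le V^*+b_0$, and put $b_k=(1-\underline\alpha(1-\gamma))^kb_0$. Every $\mathcal T^\pi$ maps the box $[-b,V^*+b]$ into $[-\gamma b,V^*+\gamma b]$. By induction, $V^k$ and $X^k$ lie in $[-b_k,V^*+b_k]$.

Hence $e_k=V^*-X^k$ and $E_k=Q^*-Q^k=\gamma Pe_k$ have entries in $[-b_k,H+b_k]$. In particular,

$$
E_k(s,a)^2\le HE_k(s,a)+b_k(H+b_k).\tag{3}
$$

The residuals $R^k=\mathcal T^{\pi_k}_NV^k-V^k$ satisfy

$$
\Big|\sum_{k<T}R^k(s)\Big|=\frac{|V^T(s)-V^0(s)|}{\alpha(s)}\le\frac{H+2b_0}{\underline\alpha}.\tag{4}
$$

Apply Lemma A.2 with $p=\pi^*$ and add $\langle\pi_{k+1}-\pi_k,Q^*-E_k\rangle$ to both sides, after dividing by $\eta$. Strong convexity and Young's inequality give, at each state,

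$$
\langle\pi^*-\pi_k,Q^k\rangle\le\frac{D_k-D_{k+1}}\eta+\langle\pi_{k+1}-\pi_k,Q^*\rangle+\frac\eta2\sum_aE_k(\cdot,a)^2 .
$$

By Lemma 3.2, the left side is

$$
\mathcal T^{\pi^*}X^k-\mathcal T^{\pi_k}X^k=(I-\gamma P^{\pi^*})e_k-qR^k .
$$

Let $\Sigma=\max\{0,\max_s\sum_{k<T}e_k(s)\}$. Summing over $k<T$ and using (3) and (4), we obtain

$$
(I-\gamma P^{\pi^*})\sum_{k<T}e_k\le C+\frac{\eta|\mathcal A|H}{2}\Sigma,
$$

where

$$
C=\frac{\|D_0\|_\infty}\eta+H+\frac{q(H+2b_0)}{\underline\alpha}+\frac{\eta|\mathcal A|}2\sum_{k\ge0}b_k(H+b_k).
$$

Since $\eta|\mathcal A|H^2\le1$, Lemma A.1 gives $\Sigma\le HC+\Sigma/2$. Thus $\Sigma\le2HC$ for every $T$.

A second use of Lemma 3.2 gives

$$
0\le V^*-\mathcal T^{\pi_k}V^*=e_k-\gamma P^{\pi_k}e_k-qR^k\le e_k+b_k-qR^k .
$$

At each state, these nonnegative quantities therefore sum to at most $2HC+C+\sum_kb_k$. Finally, Lemma A.1 gives

$$
\|V^*-V^{\pi_k}\|_\infty\le H\sum_s[V^*-\mathcal T^{\pi_k}V^*](s).
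$$

This proves summability. When $b_0=0$, the total is at most $3|\mathcal S|H^2C$, which is the stated bound. ∎

### B.2 Proof of Theorem 3.4

Put

$$
W^k=\mathcal T_N^{\pi_k}V^k,\qquad R^k=W^k-V^k,\qquad G^k=\mathcal T_N^{\pi_{k+1}}V^k-W^k .
$$

For a geometric law, $W=\mathcal T_N^\pi V$ solves $W=\mathcal T^\pi((1-\lambda)V+\lambda W)$. Also $X^k=(1-\lambda)V^k+\lambda W^k$, so $W^k=\mathcal T^{\pi_k}X^k$.

*The actor increases the critic's target.* Lemma A.2 with $p=\pi_k$ shows that $I^k=\mathcal T^{\pi_{k+1}}X^k-W^k\ge0$. Since $W^k+G^k=\mathcal T^{\pi_{k+1}}(X^k+\lambda G^k)$, we have $G^k=I^k+\lambda\gamma P^{\pi_{k+1}}G^k$. Hence $G^k\ge I^k\ge0$.

*A decaying shift.* We have $V^{k+1}-V^k=\alpha_k(R^k+\iota G^k)$ and

$$
R^{k+1}=(1-\alpha_k)R^k+(1-\iota\alpha_k)G^k+P_N^{\pi_{k+1}}(V^{k+1}-V^k),\tag{5}
$$

where $P_N^{\pi_{k+1}}$ has row sums $\gamma_\lambda$. Let $\rho=\underline\alpha(1-\gamma_\lambda)$ and $\kappa_k=(1-\rho)^k\kappa_0$.

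We claim that $\alpha_kR^k\ge-\rho\kappa_k$. This holds for $k=0$. If it holds for $k$, then $V^{k+1}-V^k\ge-\rho\kappa_k$. In case (ii), $\kappa_k=0$ and (5) gives $R^{k+1}\ge0$. In case (i), (5) gives

$$
\alpha R^{k+1}\ge-(1-\alpha+\alpha\gamma_\lambda)\rho\kappa_k\ge-\rho\kappa_{k+1}.
$$

This proves the claim.

Define $\tilde V^k=V^k-\kappa_k$ and $\tilde W^k=\mathcal T_N^{\pi_k}\tilde V^k=W^k-\gamma_\lambda\kappa_k$. The claim shows that $\tilde V^k$ is nondecreasing and that $\tilde W^k\ge\tilde V^k$. Iterating the monotone contraction $\mathcal T_N^{\pi_k}$ gives

$$
\tilde V^k\le\tilde W^k\le V^{\pi_k}\le V^*.
$$

Moreover,

$$
\tilde W^{k+1}-\tilde W^k=G^k+P_N^{\pi_{k+1}}(\tilde V^{k+1}-\tilde V^k)\ge G^k,\qquad
R^k+\iota G^k\le\frac{\tilde V^{k+1}-\tilde V^k}{\underline\alpha}.
$$

With $E=\|V^*-V^0\|_\infty+\kappa_0$, the partial sums of $G^k$ are therefore at most $E$. Those of $R^k+\iota G^k$ are at most $E/\underline\alpha$.

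*Telescoping.* Lemma A.2 with $p=\pi^*$, together with $W^k-X^k=(1-\lambda)R^k$ and $I^k\le G^k$, gives

$$
(I-\gamma P^{\pi^*})(V^*-X^k)\le(1-\lambda)(R^k+\iota G^k)+\big(1-\iota(1-\lambda)\big)G^k+\frac{D_k-D_{k+1}}\eta .
$$

Hence $\sum_{k\le T}(V^*-X^k)\le H(C_\lambda E+\|D_0\|_\infty/\eta)$. For $k\le T$,

$$
X^k=(1-\lambda)\tilde V^k+\lambda\tilde W^k+\frac{1-\lambda}{1-\lambda\gamma}\kappa_k\le V^{\pi_T}+\frac{1-\lambda}{1-\lambda\gamma}\kappa_k .
$$

Since $(1-\lambda\gamma)(1-\gamma_\lambda)=1-\gamma$, the last terms sum to at most $H(1-\lambda)\kappa_0/\underline\alpha\le HC_\lambda\kappa_0$. Combining the two estimates proves the theorem. ∎

## C Proofs for results in Section 3.3

Sections C.1–C.3 contain the common tools. Theorem 3.5 is proved in Section C.4 for $\mathbb EN<\infty$ and in Section C.5 for $\mathbb EN=\infty$.

### C.1 Costs, time scales and error terms

The actions are $0$ and $1$, and there is an absorbing state $\bot$. We specify transitions, costs with $c(s,0)=0\le c(s,1)$, and a vector $\bar U\ge0$ with $\bar U(\bot)=0$ and

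$$
\bar U(s)\ge c(s,a)+\gamma P\bar U(s,a).\tag{6}
$$

Unless stated otherwise, costs are zero, both actions have the same transitions, and unassigned probability is a self-loop. The rewards are $r=\varrho(\bar U-c-\gamma P\bar U)$, with $\varrho>0$ so small that $r\le1$.

Let $\mathcal B^\pi U=c^\pi+\gamma P^\pi U$, with fixed point $J^\pi$. Then $V^*=\varrho\bar U$ and $V^*-V^\pi=\varrho J^\pi\ge\varrho c^\pi$. So it suffices to find a state with $c(s,1)>0$ at which $\pi_k(1|s)\ge\frac12$ infinitely often.

In the variable $U^k=\bar U-V^k/\varrho$, the run starts at $U^0=\bar U$ and follows $U^{k+1}=U^k+\alpha_kR^k$. Here, and for the actor, we use

$$
R^k=\mathbb E(\mathcal B^{\pi_{k+\iota}})^NU^k-U^k,\qquad A^k=\mathbb E(\mathcal B^{\pi_k})^{M-1}U^k .
$$

The difference $Q^k(s,1)-Q^k(s,0)$ is $\varrho$ times the *preference*

$$
\gamma PA^k(s,0)-\gamma PA^k(s,1)-c(s,1).
$$

By (6), each $\mathcal B^\pi$ preserves $[0,\bar U]$, so $U^k$, $A^k$ and $J^\pi$ lie in this box.

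We use the time $t=\alpha\sigma k$ and drop the index $k$. At a slow state, the linear interpolation of the iterates satisfies $\dot U(s)=d(s)R(s)$. It differs from the iterates by $O(\sigma)$, which we absorb in the error terms. States that are not slow are called *fast*.

**Error terms.** A small parameter $\beta$ is fixed first, and the constants in $O(\beta)$ depend only on $M$ and $N$. The other parameters are chosen in an order listed in each construction, each small enough in terms of the earlier ones. The list contains a probability $\chi$ and ends with $\sigma$.

- We write $o(1)$ for an error that can be made arbitrarily small in this way.
- We write $o_*(1)$ if the parameters from $\chi$ onwards suffice. Such an error may be multiplied by any constant depending on the parameters before $\chi$.

All errors are uniform in time and in $\pi_0$.

An interval of length $\sqrt\sigma$ contains about $1/(\alpha\sqrt\sigma)$ iterations, and slow values change by $o_*(1)$ during it. This gives two settling rules. Each takes effect after time $\sqrt\sigma$ and lasts as long as its hypothesis holds.

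- **(S1)** If the preference at a state has a fixed sign and is bounded away from zero independently of $\sigma$, then the preferred action has probability $1-o_*(1)$. This follows from responsiveness.
- **(S2)** Suppose that, at a fast state, $R(s)=\tau(v-U(s))$, where $\tau\in[\chi,1]$ and $v$ stays in an interval. Then $U(s)$ is within $o_*(1)$ of that interval. Indeed, its distance to the interval shrinks by a factor $1-\alpha\chi$ or better at each iteration.

### C.2 An oscillation lemma

**Lemma C.1.** *Let $0<\beta\le10^{-5}$, $t_0\ge0$ and $x=\pm\frac3\beta\mathbf 1_{[t_0,t_0+1]}$. Let $y:[0,\infty)\to[0,2]$ be measurable, and put*

$$
\xi(t)=\beta\int_0^te^{(\mathrm i-\beta)(t-v)}(x+y)(v)\,dv .
$$

*Suppose that, for $t\ge t_0+3$,*

$$
\operatorname{Re}\xi(t)\ge0.01\ \Rightarrow\ y(t)\ge0.9,\qquad \operatorname{Re}\xi(t)\le-0.01\ \Rightarrow\ y(t)\le0.1 .\tag{7}
$$

*Then $\operatorname{Re}\xi(t)\ge0.01$ for arbitrarily large $t$.*

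*Proof.* The contributions of $x$ and $y$ to $\xi$ have modulus at most $3$ and $2$, so $|\xi|\le5$. At time $t_0+3$, the contribution of $x$ has modulus at least $3e^{-3\beta}\cos\frac12>2.6$. Hence $|\xi(t_0+3)|\ge\frac18$.

Suppose $\xi(t)=ae^{\mathrm i\phi}$ with $a\ge\frac18$ and $t\ge t_0+3$. The function $Z(v)=e^{-\mathrm i(\phi+v)}\xi(t+v)$ satisfies

$$
Z'(v)=\beta\big(e^{-\mathrm i(\phi+v)}y(t+v)-Z(v)\big).
$$

Thus $|Z(v)-a|\le14\pi\beta<10^{-3}$ on $[0,2\pi]$. It follows that $\operatorname{Re}\xi(t+v)\ge0.01$ where $\cos(\phi+v)\ge0.1$, and $\operatorname{Re}\xi(t+v)\le-0.01$ where $\cos(\phi+v)\le-0.1$. By (7),

$$
\int_0^{2\pi}\cos(\phi+v)\,y(t+v)\,dv\ge0.8\cdot2\sqrt{0.99}-2\big(2-2\sqrt{0.99}\big)>1.5 .
$$

Therefore

$$
|\xi(t+2\pi)|\ge\operatorname{Re}Z(2\pi)\ge a-2\pi\beta(a+10^{-3})+1.5\beta\ge\tfrac18 .
$$

The lemma follows by induction over periods. ∎

### C.3 A starter

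The following three states produce the pulse $x$ from the initialization $V^0=0$.

Since $(M,N)$ is unmatched, $p:=\Pr(M<\infty)>0$. For $z\in(0,1)$ put $\psi_a=\mathbb Ez^{M-1}>0$, with $z^\infty=0$. We fix $z$ as follows.

- If $\mathbb EN=\infty$, take $z=\frac12$.
- If $\mathbb EN<\infty$, put $\psi_c=\mathbb Ez^{N^*-1}$. Neither $\psi_a-\psi_c$ nor $\Psi:=\psi_a-p\psi_c$ vanishes identically as a power series in $z$, since either identity would imply (2). Take $z$ at which both are nonzero.

For small $\nu>0$, let

$$
u(t)=e^{-\nu t}-e^{-2\nu t},\qquad t_0=\nu^{-1}\log(1+e^{-\nu}),\qquad\vartheta=u(t_0).
$$

Then $u>\vartheta$ exactly on $(t_0,t_0+1)$, and $u\le\frac14$. As $\nu\to0$, we have $t_0\to\infty$ and $\vartheta\to\frac14$.

Two slow states $g_0,g_1$ move to $\bot$ with probability $1-z/\gamma$. At a fast state $s_\circ$, action $a$ moves to $g_a$ with probability $\chi$. For a number $\Theta>0$ specified later, set

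$$
c(s_\circ,1)=\gamma\chi\psi_a\Theta\vartheta,\qquad\bar U(g_0)=\bar U(g_1)=\Theta,\qquad\bar U(s_\circ)=2\Theta .
$$

Then (6) holds at these states.

At $g\in\{g_0,g_1\}$ we have $\mathcal B^\pi U(g)=zU(g)$. Hence $A(g)=\psi_aU(g)$ and $R(g)=-(1-\mathbb Ez^N)U(g)$. Take $d(g_0)=\nu/(1-\mathbb Ez^N)$ and $d(g_1)=2d(g_0)$. Then

$$
U(g_0)=\Theta e^{-\nu t}+o_*(1),\qquad U(g_1)=\Theta e^{-2\nu t}+o_*(1).
$$

The preference at $s_\circ$ is $\gamma\chi\psi_a\Theta\,(u(t)-\vartheta+o_*(1))$. By (S1),

$$
\pi(1|s_\circ)=\mathbf 1_{[t_0,t_0+1]}(t)+o_*(1)\tag{8}
$$

whenever $t$ is at distance at least $\nu/2$ from $\{0,t_0,t_0+1\}$. Call $t$ *regular* if this distance is at least $\nu$. The other times have total length $o(1)$.

### C.4 Proof of Theorem 3.5 when $\mathbb EN<\infty$

**Construction.** The parameters after $\beta$ are $\nu,\ 1/n,\ 1/m,\ \chi,\ 1-\gamma,\ \sigma$, in this order. Put

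$$
\omega=\frac{2\pi}n,\quad\delta=\frac{\beta|\Psi|}{800},\quad\Lambda=m\delta,\quad\Theta=\frac{12\Lambda}{\beta|\psi_a-\psi_c|},\quad B=3+\frac{4\Theta}\Lambda,
$$

$$
b_j=1+\cos\omega j,\qquad w_j=\frac{1-\operatorname{sgn}(\Psi)\sin\omega j}{n}.
$$

Note that $B$ does not depend on the parameters after $\beta$. We add three groups of states to the starter.

- *A ring* of slow states $j\in\mathbb Z_n$. State $j$ moves to $j+1$ with probability $\chi/\omega$. It moves to each of $\ell_m$ and $s_\circ$ with probability $\chi\beta b_j/\Lambda$, and to $\bot$ with probability $\chi\beta(1-2b_j/\Lambda)$. Its rate is $d(j)=1/(\chi\mathbb EN)$.
- *A filter* $f$, which is slow. It moves to $j$ with probability $(1-z)w_j$. Its rate is $d(f)=1/(\beta(1-\mathbb Ez^N))$.
- *A ladder* of fast states $\ell_0,\dots,\ell_m$. Action $1$ at $\ell_j$ costs $\gamma\chi j\delta$ and moves to $f$ with probability $\chi$. Action $0$ moves with probability $\chi$ to $\ell_{j-1}$, or to $f$ if $j=0$.

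Let $\bar U=B$ on the ring and the filter, and $\bar U=\Lambda+B$ on the ladder. Then (6) holds once $\Lambda\ge2B$. On the ring this uses $2(\Lambda+B+2\Theta)/\Lambda\le B$.

Define $y=U(\ell_m)/\Lambda\in[0,2]$. Let $x$ and $\xi$ be as in Lemma C.1, with $x$ having the sign of $\psi_a-\psi_c$. We verify (7) in three steps.

**Step 1: what the actor and the critic see.** Put

$$
C=\mathbb E(\mathcal B^{\pi_{k+\iota}})^{N^*-1}U,\qquad A'=\mathbb E\big[(\mathcal B^{\pi_k})^{M-1}U\mid M<\infty\big].
$$

Then $A=pA'+(1-p)J^{\pi_k}$. Lemma 3.2, applied to the matched pair $(N^*,N)$, gives

$$
R=\mathbb EN\,(\mathcal B^{\pi_{k+\iota}}C-C).\tag{9}
$$

On the ring, on the ladder and at $s_\circ$, one application of $\mathcal B^\pi$ changes any vector in $[0,\bar U]$ by $O(\chi+1-\gamma)$. The lookaheads in $C$ and $A'$ are almost surely finite. By dominated convergence, both $C$ and $A'$ equal $U+o_*(1)$ at these states.

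Write $F=U(f)$ and $L=\sum_jw_jU(j)$. For each fixed $i$,

$$
(\mathcal B^\pi)^iU(f)=L+z^i(F-L)+o_*(1).
$$

It follows that $\dot F=(L-F)/\beta+o_*(1)$. It also follows that $C(f)=e_c+o_*(1)$ and $A'(f)=e_a+o_*(1)$, where

$$
e_c=L+\psi_c(F-L),\qquad e_a=L+\frac{\psi_a}p(F-L).
$$

Both numbers lie in $[0,B]$, and

$$
p(e_c-e_a)=\Psi\,(L-F).\tag{10}
$$

**Step 2: the slow states.** At $s_\circ$, (9) reads

$$
R(s_\circ)=\chi\mathbb EN\Big[\pi(1|s_\circ)\psi_a\Theta\vartheta+\psi_c\sum_a\pi(a|s_\circ)U(g_a)-U(s_\circ)+o_*(1)\Big].
$$

By (8) and (S2), at regular times,

$$
U(s_\circ)/\Lambda=x+x_b+o(1),\qquad x_b(t):=(\Theta/\Lambda)\psi_ce^{-\nu t}.
$$

At all times $U(s_\circ)/\Lambda\le B$. On the ring, (9) gives

$$
\dot U(j)=\frac{U(j+1)-U(j)}\omega+\beta\Big[b_j\Big(y+\frac{U(s_\circ)}\Lambda\Big)-U(j)\Big]+o_*(1).
$$

Let $\hat U_0=\frac1n\sum_jU(j)$ and $\hat U_1=\frac2n\sum_jU(j)e^{-\mathrm i\omega j}$. Since $(e^{\mathrm i\omega}-1)/\omega\to\mathrm i$, for $l=0,1$ we have

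$$
\frac{d\hat U_l}{dt}=(\mathrm il-\beta)\hat U_l+\beta\Big(y+\frac{U(s_\circ)}\Lambda\Big)+o(1).\tag{11}
$$

Put $\xi_l(t)=\beta\int_0^te^{(\mathrm il-\beta)(t-v)}(x+y)(v)\,dv$, so that $\xi_1=\xi$ and $|\xi_l|\le5$. Consider the difference

$$
\Delta_l=\hat U_l-\xi_l-\frac{\beta}{\beta-\mathrm il}\,x_b .
$$

It solves $\dot\Delta_l=(\mathrm il-\beta)\Delta_l$ plus a forcing term. The forcing is $o(1)$ at regular times and bounded by a multiple of $B$ at all times. The initial value is also bounded by a multiple of $B$, and $e^{-\beta t_0}=o(1)$. Hence $\Delta_l=o(1)$ for $t\ge t_0$.

Substituting in (11), for $t\ge t_0+2$ we get

$$
\frac{d\hat U_l}{dt}=(\mathrm il-\beta)\xi_l+\beta y+o(1).
$$

Since $L=\hat U_0+\frac12\operatorname{sgn}(\Psi)\operatorname{Im}\hat U_1$, this gives $\dot L=\frac12\operatorname{sgn}(\Psi)\operatorname{Re}\xi+O(\beta)$.

For $t\ge t_0+3$, the equation for $F$ yields

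$$
(L-F)(t)=e^{-1/\beta}(L-F)(t-1)+\int_0^1e^{-v/\beta}\dot L(t-v)\,dv+o_*(1).
$$

The first term has modulus at most $Be^{-1/\beta}=O(\beta^2)$. Also $\xi$ is $6$-Lipschitz after time $t_0+1$. With (10), we conclude that

$$
p(e_c-e_a)=\frac{\beta|\Psi|}2\big(\operatorname{Re}\xi+O(\beta)\big),\qquad t\ge t_0+3 .
$$

Fix $\beta\le10^{-5}$ so that the $O(\beta)$ term has modulus at most $1/200$. Then, for $t\ge t_0+3$,

$$
\operatorname{Re}\xi\ge0.01\ \Rightarrow\ p(e_c-e_a)\ge2\delta,\qquad\operatorname{Re}\xi\le-0.01\ \Rightarrow\ p(e_c-e_a)\le0.\tag{12}
$$

**Step 3: the ladder.** Let $p_j=\pi(1|\ell_j)$ for $j\ge1$, and put $p_0=1$. Let $Y_j=J^{\pi}(\ell_j)-J^{\pi}(f)$. Since $(1-\gamma)/\chi=o_*(1)$, the Bellman equation gives $Y_0=o_*(1)$ and

$$
Y_j=p_j\,j\delta+(1-p_j)Y_{j-1}+o_*(1).
$$

By Step 1, with the terms involving $\ell_{-1}$ absent when $j=0$,

$$
R(\ell_j)=\chi\mathbb EN\big[p_j(j\delta+e_c)+(1-p_j)U(\ell_{j-1})-U(\ell_j)+o_*(1)\big].
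$$

The preference at $\ell_{j+1}$ is

$$
\gamma\chi\big[p\,(U(\ell_j)-e_a)+(1-p)Y_j-(j+1)\delta+o_*(1)\big].\tag{13}
$$

The formula for $R$ uses $\pi_{k+\iota}$ and (13) uses $\pi_k$. Rule (S1) applies to both.

Fix $t\ge t_0+3$ and consider the preceding interval of length $(2m+1)\sqrt\sigma$. On it, $e_a$ and $e_c$ are constant up to $o_*(1)$. By (S2), $U(\ell_0)$ settles at $e_c+o_*(1)$. We now apply (S1) and (S2) to one ladder state after another.

*Suppose $p(e_c-e_a)\ge2\delta$ at time $t$.* Assume that $U(\ell_j)=j\delta+e_c+o_*(1)$ and $Y_j=j\delta+o_*(1)$. The bracket in (13) is then $p(e_c-e_a)-\delta+o_*(1)\ge\delta/2$. So $p_{j+1}$ settles at $1-o_*(1)$, and the same two relations follow for $j+1$. At time $t$ we therefore have $p_m\ge\frac12$ and $y\ge0.9$.

*Suppose $p(e_c-e_a)\le0$ at time $t$.* Assume that $U(\ell_j)=e_c+o_*(1)$ and $Y_j=o_*(1)$. The bracket in (13) is then at most $-\delta/2$. So $p_{j+1}$ settles at $o_*(1)$, and the same two relations follow for $j+1$. At time $t$ we therefore have $y\le B/\Lambda+o_*(1)\le0.1$.

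Together with (12), this proves (7). By Lemma C.1, the first case occurs at arbitrarily large times. Hence $\pi_k(1|\ell_m)\ge\frac12$ infinitely often. ∎

### C.5 Proof of Theorem 3.5 when $\mathbb EN=\infty$

**Construction.** The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $L^1(0,\infty)$. This follows from the density of polynomials in $L^1(0,1)$ by a change of variable. Approximate $\beta e^{-\beta t}\cos t$ within $\beta^2$ by such a combination. The integral of $\beta e^{-\beta t}\cos t$ lies in $[0,\beta^2]$, so a small multiple of $e^{-t}$ can be subtracted to make the integral of the combination zero. We obtain real numbers $w_1,\dots,w_n$ with $\sum_jw_j=0$ and

$$
\int_0^\infty\Big|\sum_jw_j\,je^{-jt}-\beta e^{-\beta t}\cos t\Big|\,dt\le3\beta^2.\tag{14}
$$

Put

$$
S=\sum_jw_j^+=\sum_jw_j^->0,\qquad\rho=\frac{\psi_a}{1000S},\qquad\Theta=\frac{24(1+\rho)}{\beta\psi_a}.
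$$

The remaining parameters are $\nu,\chi,\sigma$, in this order, and $\gamma=1-\rho\chi$. We add the following states to the starter.

- *A hub* $s_*$, which is fast. It moves to sensor $j$ with probability $\chi w_j^+/S$ under action $0$ and $\chi w_j^-/S$ under action $1$. Under both actions it moves to $s_\circ$ with probability $\rho\chi$. Action $1$ costs $2\rho\chi$.
- *Sensors* $j=1,\dots,n$, which are slow. Each moves to $s_*$ with probability $1-z/\gamma$. The rates are $d(j)=j/(1-\mathbb Ez^N)$.

With $\bar U=2\Theta$ at these states, (6) holds. Let $x=\frac3\beta\mathbf 1_{[t_0,t_0+1]}$.

**Step 1: the true costs.** Write $J=J^{\pi_{k+\iota}}$. The Bellman equations give, up to $o_*(1)$,

$$
J(s_\circ)=\frac{\psi_a\Theta\vartheta}{1+\rho}\,\pi(1|s_\circ),\qquad J(j)=J(s_*)=\pi(1|s_*)+\tfrac12J(s_\circ).
$$

By (8), $J(s_*)=\pi(1|s_*)+x+o(1)$ at regular times.

**Step 2: the critic.** By Lemma A.1, $R=(I-P_N)(J-U)$, where $P_N=P_N^{\pi_{k+\iota}}$. From a fast state, the probability of being at a slow state after any given number of steps is $O(\chi)$. This is because slow states are entered with probability at most $\chi$ per step and left with probability at least $\frac13$. On the other hand, $\mathbb EN=\infty$ implies

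$$
\frac{1-P_N(s,s)}\chi\ge\rho\,\frac{1-\mathbb E\gamma^N}{1-\gamma}\to\infty\qquad\text{as }\chi\to0 .
$$

Therefore

$$
R(s_\circ)=(1-P_N(s_\circ,s_\circ))\big[J(s_\circ)-U(s_\circ)+o_*(1)\big].
$$

By (8) and (S2), $U(s_\circ)=J(s_\circ)+o_*(1)$ at regular times and shortly before them. Since $P_N(s_*,s_\circ)\le1-P_N(s_*,s_*)$, at these times we also have

$$
R(s_*)=(1-P_N(s_*,s_*))\big[J(s_*)-U(s_*)+o_*(1)\big].\tag{15}
$$

By (S2), both $J(s_*)$ and $U(s_*)$ are within $o(1)$ of $[x,x+1]$ at regular times.

At a sensor, $P_N(j,j)=\mathbb Ez^N+O(\chi)$, and the other slow states have total weight $O(\chi)$. The number $\zeta=P_N(j,s_*)/(1-\mathbb Ez^N)$ lies in $[0,1]$ and does not depend on $j$. Let $y$ be the projection onto $[0,1]$ of

$$
(1-\zeta)J(s_*)+\zeta U(s_*)-x .
$$

Then $\dot U(j)=j\,(x+y-U(j)+o(1))$ at regular times. At the other times, $\dot U(j)$ is bounded independently of $\nu$.

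Define $\xi$ as in Lemma C.1. Solving the sensor equations and using (14), we find for $t\ge t_0$ that

$$
\Big|\sum_jw_jU(j)-\operatorname{Re}\xi\Big|\le3\beta^2\Big(1+\frac3\beta\Big)+o(1)\le\frac1{1000},
$$

where we take $\beta=10^{-5}$.

**Step 3: the actor.** The quantity $A(j)-\psi_aU(j)$ is the same at all sensors, and $\sum_jw_j=0$. So the preference at the hub is

$$
\chi\Big[\frac{\gamma\psi_a}S\sum_jw_jU(j)-2\rho\Big].
$$

Let $t\ge t_0+3$. If $\operatorname{Re}\xi(t)\ge0.01$, the preference is at least $\rho\chi$ throughout $[t-2\sqrt\sigma,t]$. By (S1), (15) and (S2), the three numbers $\pi(1|s_*)$, $J(s_*)$ and $U(s_*)$ then equal $1+o(1)$, so $y(t)\ge0.9$.

If $\operatorname{Re}\xi(t)\le-0.01$, the preference is at most $-\rho\chi$ on that interval. The same argument gives $y(t)\le0.1$.

Thus (7) holds. Lemma C.1 shows that $\pi_k(1|s_*)\ge\frac12$ infinitely often. ∎

### C.6 Proof of Corollary 3.6

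Insert a parameter $\theta$ between $\chi$ and $1-\gamma$ in Section C.4. That proof remains valid if the fast weights vary in $[\alpha,1]$ and the slow weights are multiplied by time-varying factors in $[1-\theta,1+\theta]$. Indeed, (S2) is unchanged, and each slow equation acquires an error $o_*(1)$.

We next show that the visitation measure at slow states hardly depends on the policy. As $\gamma\to1$, the ratio $d^\pi_\mu(s)/(1-\gamma)$ tends to the expected number of visits to $s\ne\bot$. The convergence is uniform in $\pi$, because absorption has uniformly geometric tails.

- On the ring and the filter, this number does not depend on $\pi$. The reason is that the ladder always ends at $f$, and the starter never returns to the ring.
- At $g_0$ and $g_1$, the policy affects only trajectories that start elsewhere.

Choose a full-support $\mu$ with nearly all of its mass split equally between $g_0$ and $g_1$, and then choose $\gamma$ close to one. At each slow state, $d^\pi_\mu(s)/d^{\pi^*}_\mu(s)$ then lies within $\theta/3$ of one for all $\pi$.

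Put $\alpha=\bar\alpha(1-\gamma)\min_s\mu(s)$, so that the on-policy weights of fast states lie in $[\alpha,1]$. Replace each slow state $s$ by

$$
K_s=\left\lceil\frac{\bar\alpha\,d^{\pi^*}_\mu(s)}{\alpha\sigma d(s)}\right\rceil
$$

copies, dividing its initial mass and all incoming transitions equally among them. By symmetry, the copies have equal values throughout the run. Each copy has on-policy weight $\bar\alpha\,d_\mu^{\pi_k}(s)/K_s$. For small $\sigma$, this is $\alpha\sigma d(s)$ times a factor in $[1-\theta,1+\theta]$. The perturbed form of Section C.4 therefore applies. ∎

## D Proof of Theorem 4.1

Let $R^k=\mathcal T_N^{\pi_k}V^k-V^k$, and let $\bar X$ and $\bar R$ be the averages of $X^k$ and $R^k$ over $k<T$. For a sequence $f_k$, write

$$
[f]_s=\frac1{T\mu(s)}\sum_{k<T}\mathbf 1\{s_k=s\}f_k .
$$

Put $Z(s,a)=[\widehat Q(a)]_s$ and $Y(s)=[\langle\pi(\cdot|s),\widehat Q\rangle]_s$.

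If $|f_k|\le H$, the centered versions of $\mathbf 1\{s_k=s\}f_k/\mu(s)$ are bounded by $2H/\mu(s)$ and have conditional variance at most $H^2/\mu(s)$. Let $\epsilon_1=2H\sqrt{L/n}$. Apply Lemma A.3 to $|\mathcal A|+3$ sequences per state, using $n\ge9L$. With probability at least $1-\delta$, we have $[1]_s\le2$ for all $s$, and

$$
|Z-(r+\gamma P\bar X)|\le\epsilon_1,\qquad|Y-\bar X-q\bar R|\le\epsilon_1,\qquad\Big|\bar R(s)-\frac{V^T(s)-V^0(s)}{\alpha T\mu(s)}\Big|\le\epsilon_1 .
$$

The middle bound uses Lemma 3.2. Since $V^T\in[0,H]$ and $q\le1$, it follows that

$$
|Y-\bar X|\le2\epsilon_1+\frac{qH}{\alpha n}.
$$

The last policy is $\pi_T(a|s)\propto e^{\eta T\mu(s)Z(s,a)}$. Its normalizing constant telescopes:

$$
\Phi(s):=\frac1{\eta T\mu(s)}\log\Big(\frac1{|\mathcal A|}\sum_ae^{\eta T\mu(s)Z(s,a)}\Big)=\Big[\frac1\eta\log\big\langle\pi(\cdot|s),e^{\eta\widehat Q}\big\rangle\Big]_s .
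$$

Jensen's inequality and Hoeffding's lemma, applied to the right side, give $Y\le\Phi\le Y+\eta H^2/4$. From the left side,

$$
\max_aZ(s,a)-\frac{\log|\mathcal A|}{\eta n}\le\Phi(s)\le\langle\pi_T(\cdot|s),Z(s,\cdot)\rangle .
$$

With $\epsilon_2=3\epsilon_1+qH/(\alpha n)$, these bounds combine to give

$$
\mathcal T^{\pi_T}\bar X\ge\bar X-\epsilon_2,\qquad\mathcal T^{\pi^*}\bar X\le\bar X+\epsilon_2+\frac{\eta H^2}4+\frac{\log|\mathcal A|}{\eta n}.
$$

By Lemma A.1,

$$
0\le V^*-V^{\pi_T}\le H\Big(2\epsilon_2+\frac{\eta H^2}4+\frac{\log|\mathcal A|}{\eta n}\Big),
$$

which is the stated bound. ∎
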